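# An Exact Criterion for the Depth of the Cuts in Dykstra's Algorithm with Half-spaces under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Bregman, Censor, Reich and Zepkowitz-Malachi projects a point onto the intersection of $m$ convex sets. It stores one half-space per set and uses at most one new half-space per step. Its convergence theorem requires the new half-space to cut off the iterate by a fixed multiple $\delta$ of the constraint violation. We let this depth vary and determine exactly which sequences $\{\delta_k\}$ guarantee convergence.

Give an interval $I$ of steps the weight $\min\{1/|I|,M_1(I),\dots,M_m(I)\}$, where $M_i(I)$ is the sum of $\delta_k^2$ over the visits to the $i$-th set in $I$. Under almost cyclic control, the algorithm converges for all problems satisfying Slater's condition, and all cuts of the prescribed depths, if and only if some family of disjoint intervals has infinite total weight. Sufficiency holds, with a rate, for locally strongly convex cofinite Legendre functions. Necessity already holds for Euclidean projection onto $m$ polyhedral cones in dimension $m(m+5)/2$.

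For nonincreasing depths the criterion becomes $\sum\delta_k^2=\infty$. For such depths and orthogonal projections it remains valid in Hilbert space without Slater's condition.

## 1 Introduction

Dykstra's algorithm [8, 4] computes the projection of a point onto an intersection of convex sets from projections onto the individual sets. Versions with Bregman distances were analyzed by Censor and Reich [7] and by Bauschke and Lewis [2]. Since even the individual projections may be expensive, Iusem and Svaiter [10] replaced them by projections onto pairs of half-spaces. Bregman, Censor, Reich and Zepkowitz-Malachi [5] showed that the new half-space of each pair can be chosen almost freely. It has to contain the current set $\{q_i\le0\}$ and lie at distance at least $\delta q_i(x^k)$ from the iterate $x^k$, for a fixed $\delta>0$.

The question behind [5] is which separating half-spaces can do the work of a projection. A fixed $\delta$ excludes diminishing relaxation parameters, interior points that approach the boundary, and separation routines that find a good cut only occasionally. In the present paper we give a necessary and sufficient condition on a variable depth $\delta_k$, assuming almost cyclic control and Slater's condition (Theorem 6).

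For one set the condition is $\sum\delta_k^2=\infty$. One might expect that for several sets it is enough to impose this on each set separately. That is false: the algorithm can fail although every set receives a cut of depth $1$ at a fraction $1-1/m$ of its visits (Example 13). With shallow cuts, the violation can be passed from one constraint to another with almost no gain in the dual value. A transfer spread over $N$ steps yields a gain of order only $1/N$. Our criterion balances this gain against the gain forced by the depths, and the theorem says that there is no other obstruction to convergence. The same proof gives an exact version of Zoutendijk's angle condition for block descent (Theorem 14).

The closest results of this type that we know concern a single sequence of parameters. They include Zoutendijk's condition [18], Temlyakov's criteria for weak greedy algorithms [15, 16], the closed form found by Novikov [12], and the work of Borodin and Kopecká [3] on remote projections. There each step is compared with the best one overall, so no question of timing between constraints arises. Sums of reciprocal interval lengths appear as a sufficient condition in the quasi-cyclic order of Tseng and Bertsekas [17]. For one set and the Euclidean distance, the algorithm is that of Haugazeau [9]. Pang [13] proved an $O(1/k)$ rate for it under linear regularity and showed that this order is attained.

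Our sufficiency proofs use the dual ascent identities of [5, 6] and, in the absence of Slater's condition, the summability argument of Boyle and Dykstra [4]. Turning a residual through many small angles is a known device, used for example by Livshitz and Temlyakov [11]. The main work here is to realize such a motion between any two of $m$ fixed polyhedral cones, infinitely often, while the stored half-spaces interact.

## 2 Super Half-spaces of Variable Depth: Definitions

**Definition 1 (Cut of depth $\delta$)** *Let $q$ be convex and $q(x)>0$. A half-space $S=\{y\mid\langle t,y\rangle\le\theta\}$, $t\ne0$, is a cut of depth $\delta\ge0$ at $x$ if*
$$\{q\le0\}\subseteq S\quad\text{and}\quad\langle t,x\rangle-\theta\ge\delta\,q(x)\|t\|.$$

For $\delta>0$ this is the $\delta$-super half-space of [5]. The depth is only a lower bound, so deeper cuts are always allowed.

Fix a control sequence $i(k)\in\{1,\dots,m\}$ and depths $\delta_k\in[0,1]$, $k\ge0$. Step $k$ is called a *visit* to set $i(k)$. The control is *almost cyclic*, with constant $T$, if any $T$ consecutive steps visit all the sets. An *interval* is a finite nonempty set of consecutive steps.

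**Definition 2 (Weight of an interval)** *For an interval $I$ let*
$$M_i(I):=\sum_{k\in I,\ i(k)=i}\delta_k^2,\qquad c(I):=\min\Big\{\frac1{|I|},M_1(I),\dots,M_m(I)\Big\}.$$
*Let $\Gamma_k$ be the largest total weight $\sum c(I)$ of a family of disjoint intervals in $[0,k)$, and let $\Gamma:=\lim_k\Gamma_k$.*

Since $c(I)\le1$, discarding finitely many steps does not affect the finiteness of $\Gamma$. Hence $\Gamma=\infty$ exactly when some disjoint family has infinite total weight. Multiplying all depths by a positive constant does not affect this property either.

**Lemma 3** *Let $\{x^k\}$ be a sequence and $\rho_k:=\|x^{k+1}-x^k\|$. Let $p_1,\dots,p_m\ge0$ be $K$-Lipschitz on its range, with $\delta_kp_{i(k)}(x^k)\le K\rho_k$ for all $k$. Suppose that $I=[k_1,k_2)$ has $c(I)>0$, and put $E:=\sum_{k\in I}\rho_k^2$. Then, for all $k,l\in[k_1,k_2]$ and all $i$,*
$$\|x^k-x^l\|\le\sqrt{E/c(I)},\qquad p_i(x^k)\le2K\sqrt{E/c(I)}.$$

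**Proof.** The first bound follows from $\sum_{k\in I}\rho_k\le\sqrt{|I|E}$. Summing $\delta_l^2p_i(x^l)^2\le K^2\rho_l^2$ over the visits to $i$ in $I$, we find a visit $l$ with $p_i(x^l)^2\le K^2E/M_i(I)$. The Lipschitz property now gives the second bound. ∎

## 3 The Algorithm and the Criterion

We consider the problem
$$\min\{f(x)\mid x\in Q\},\qquad Q=\bigcap_{i=1}^mQ_i,\quad Q_i=\{x\in R^n\mid q_i(x)\le0\}.\tag{1}$$
Write $Z=\operatorname{int}(\operatorname{dom}f)$ and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Our assumptions are the following.

- **Assumption (A1).** Each $q_i:R^n\to R$ is convex.
- **Assumption (A2)** (Slater's condition). Some $\bar y\in Z$ satisfies $q_i(\bar y)<0$ for all $i$.
- **Assumption (B1).** The function $f$ is a cofinite Legendre function.
- **Assumption (B2).** On each compact subset of $Z$, $D_f(y,x)\ge\sigma\|y-x\|^2$ for some $\sigma>0$.

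The squared Euclidean distance and the negative entropy satisfy (B1) and (B2). Unlike [5], we assume (B2), and we require strict inequality in (A2) for affine constraints too.

By (B1), $\nabla f$ is a homeomorphism of $Z$ onto $R^n$ [14, Theorem 26.5]. Moreover, for $z\in Z$ and a closed convex set meeting $Z$, the function $D_f(\cdot,z)$ has a unique minimizer on that set. This Bregman projection lies in $Z$ [1, Theorem 3.12]. In particular, (1) has a unique solution $x^*\in Z$.

**Algorithm 4** (the algorithm of [5], with variable depth)

1. *Initialization.* Let $\nabla f(x^0)=0$, and set $a_i^0=0$, $\alpha_i^0=0$ for all $i$. The stored half-spaces are $L_i^k:=\{x\mid\langle a_i^k,x\rangle\le\alpha_i^k\}$.

2. *Iterative step.* Put $i=i(k)$ and define $z^k$ by $\nabla f(z^k)=\nabla f(x^k)+a_i^k$.

   2.1. If $q_i(x^k)>0$, choose a cut $S_k=\{x\mid\langle t,x\rangle\le\theta\}$ of depth $\delta_k$ for $q_i$ at $x^k$. Otherwise put $t=0$, $\theta=0$, so that $S_k=R^n$.

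   2.2. Let $x^{k+1}$ be the Bregman projection of $z^k$ onto $L_i^k\cap S_k$. Its Karush–Kuhn–Tucker multipliers $\lambda,\mu\ge0$ satisfy
   $$\nabla f(x^{k+1})=\nabla f(z^k)-\lambda a_i^k-\mu t.$$

   2.3. Set $(a_i^{k+1},\alpha_i^{k+1})=\lambda(a_i^k,\alpha_i^k)+\mu(t,\theta)$, and leave the other pairs unchanged.

An infinite sequence generated in this way is called a *run*. Let $y_i^k$ be the iterate produced by the last visit to $i$ before step $k$, or $x^0$ if there was no such visit. Induction and complementary slackness give
$$Q_i\subseteq L_i^k,\qquad\nabla f(x^k)=-\sum_ia_i^k,\qquad\alpha_i^k=\langle a_i^k,y_i^k\rangle.\tag{2}$$
As in [5], we use the dual value
$$\varphi_k:=f(x^k)+\sum_i\langle a_i^k,x^k-y_i^k\rangle.\tag{3}$$

**Lemma 5** *For every $y\in\operatorname{dom}f$,*
$$f(y)-\varphi_k=D_f(y,x^k)+\sum_i\big(\alpha_i^k-\langle a_i^k,y\rangle\big).\tag{4}$$
*Furthermore, with $q_i^+=\max\{q_i,0\}$,*
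$$\varphi_{k+1}-\varphi_k\ge D_f(x^{k+1},x^k),\qquad\rho_k\ge\delta_k\,q_{i(k)}^+(x^k).\tag{5}$$

**Proof.** Identity (4) follows from (2) and (3). Taking $y=x^{k+1}$ in it gives
$$\varphi_{k+1}-\varphi_k=D_f(x^{k+1},x^k)+\alpha_{i(k)}^k-\langle a_{i(k)}^k,x^{k+1}\rangle.$$
Both inequalities in (5) now follow from $x^{k+1}\in L_{i(k)}^k\cap S_k$. ∎

**Theorem 6 (The criterion)** *For an almost cyclic control and depths $\delta_k\in[0,1]$, the following are equivalent.*

*(i) Every run converges to $x^*$, for every problem satisfying (A1), (A2), (B1) and (B2).*

*(ii) Every run converges to $x^*$ whenever $n=m(m+5)/2$, $f=\frac12\|\cdot-x^0\|^2$, (A1) and (A2) hold, and the $Q_i$ are polyhedral cones.*

*(iii) $\Gamma=\infty$.*

Clearly (i) implies (ii). Theorem 7 shows that (iii) implies (i), and Theorem 11 shows that (ii) implies (iii).

## 4 Convergence of Algorithm 4

**Theorem 7** *Let (A1), (A2), (B1) and (B2) hold. There is a constant $C$, depending only on the problem, such that for every control, all depths and every run,*
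$$\|x^k-x^*\|^2+f(x^*)-\varphi_k\le\frac C{1+\Gamma_k}.$$

**Proof.** Choose a ball of radius $r>0$ about $\bar y$ contained in $Q$. Then $\alpha_i^k-\langle a_i^k,\bar y\rangle\ge r\|a_i^k\|$, so (4) and (5) give
$$r\sum_i\|a_i^k\|\le f(\bar y)-f(x^0).$$
By (2), the iterates and $x^*$ lie in a fixed compact subset of $Z$. On this set the $q_i$ are Lipschitz and (B2) applies. The gap $\gamma_k:=f(x^*)-\varphi_k$ is nonincreasing, and $\gamma_k\ge\sigma\|x^k-x^*\|^2$ by (4).

Let $x\in Z$, $v=\max_iq_i^+(x)$ and $b=-\max_iq_i(\bar y)>0$. The point $(bx+v\bar y)/(b+v)$ is feasible. By convexity,
$$f(x^*)-f(x)\le\frac vb\big(f(\bar y)-f(x^0)\big).\tag{6}$$

Now let $I=[k_1,k_2)$ have positive weight. Every set is visited in $I$, so each $y_i^{k_2}$ is among $x^{k_1},\dots,x^{k_2}$. Combining (3), (6) and Lemma 3 with $p_i=q_i^+$, we obtain $\gamma_{k_2}\le C_1\sqrt{E/c(I)}$. By (5),
$$c(I)\,\gamma_{k_2}^2\le C_2(\gamma_{k_1}-\gamma_{k_2}).$$
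We may assume that the gaps are positive. If $\gamma_{k_2}\ge\gamma_{k_1}/2$, it follows that $1/\gamma_{k_2}-1/\gamma_{k_1}\ge c(I)/(2C_2)$. Otherwise this difference is at least $1/\gamma_{k_1}\ge c(I)/\gamma_0$. Summing over disjoint intervals in $[0,k)$ completes the proof. ∎

Algorithm 4 and Lemma 5 also make sense for orthogonal projections in Hilbert space. There one more term in the weight allows us to drop (A2).

**Theorem 8** *Let $f=\frac12\|\cdot-x^0\|^2$ on a Hilbert space, let the $q_i$ be convex and Lipschitz on bounded sets, and let $Q\ne\emptyset$. Suppose that the control is almost cyclic and that there are disjoint intervals $I_\nu$ with*
$$\sum_\nu c_\nu=\infty,\qquad c_\nu:=\min\Big\{c(I_\nu),\ \sum_{k\in I_\nu}\frac1{k+1}\Big\}.$$
*Then every run converges in norm to $x^*$.*

**Proof.** By Lemma 5 the iterates are bounded and $\sum\rho_k^2<\infty$. A visit at step $k$ changes $a_{i(k)}$ by $x^k-x^{k+1}$, so $\|a_i^k\|\le\sum_{l<k}\rho_l\le C\sqrt k$. Also,
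$$\|x^k-y_i^k\|\le\bar\rho_k:=\sum_{\max\{0,k-T\}\le l<k}\rho_l,$$
and $\sum\bar\rho_k^2<\infty$.

The numbers $E_\nu=\sum_{k\in I_\nu}(\rho_k^2+\bar\rho_k^2)$ are summable. Hence $E_\nu/c_\nu\to0$ along a subsequence. In each of the corresponding intervals choose $k$ with $(k+1)\bar\rho_k^2\le E_\nu/c_\nu$. Along these indices, $f(x^k)-\varphi_k\to0$ by (3), and $q_i^+(x^k)\to0$ for every $i$ by Lemma 3.

Any weak cluster point of these iterates is therefore feasible, and weak lower semicontinuity yields $\lim\varphi_k\ge f(x^*)$. Now (4), with $y=x^*$, gives convergence of the whole sequence. ∎

## 5 Necessity of the Criterion

Throughout this section the control is almost cyclic and $\Gamma<\infty$. We may assume that $\delta_k>0$. Indeed, replacing $\delta_k$ by $\max\{\delta_k,2^{-k}\}$ keeps $\Gamma$ finite and only restricts the cuts.

### 5.1 A Schedule for the Violated Constraints

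A *schedule* consists of successive disjoint intervals $W_0,W_1,\dots$, called *windows*, and indices $j_0,j_1,\dots$. Set $j_0$ is *engaged* before $W_0$. Sets $j_\nu$ and $j_{\nu+1}$ are engaged during $W_\nu$, and set $j_{\nu+1}$ is engaged between $W_\nu$ and $W_{\nu+1}$. We also allow a schedule without windows, in which $j_0$ is always engaged. Put $\tilde\delta_k=\delta_k$ if $i(k)$ is engaged at step $k$, and $\tilde\delta_k=0$ otherwise.

**Lemma 9** *For every $\eta>0$ there is a schedule, with no window starting before step $T$, such that*
$$\sum_\nu\frac1{|W_\nu|}\le\eta,\qquad\sum_k\tilde\delta_k^2<\infty,\qquad\sum_{k\in W_\nu}\tilde\delta_k\le2\ \text{ for all }\nu.$$

**Proof.** If the squared depths of the visits to some set are summable, engage that set forever.

Otherwise let $\ell(k)$ be the least $\ell\ge1$ such that $\ell M_i([k,k+\ell))\ge1$ for all $i$. Then $[k,k+\ell(k))$ has weight $1/\ell(k)$, and $k+\ell(k)$ is nondecreasing in $k$. Given $0<\eta'\le1/8$, choose $k_0\ge T$ so large that every disjoint family in $[k_0,\infty)$ has total weight at most $\eta'$. Define
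$$\ell_\nu=\ell(k_\nu),\qquad k_{\nu+1}=k_\nu+\lfloor\ell_\nu/2\rfloor,\qquad I_\nu=[k_\nu,k_\nu+\ell_\nu).$$
Then $\ell_\nu\ge8$ and $\ell_{\nu+1}\ge\ell_\nu/2$.

We claim that $\sum1/\ell_\nu\le32\eta'$. Go through any finite collection of the $I_\nu$ in order of increasing length, selecting each interval that misses those already selected. Every member $I_\nu$ of the collection meets a selected interval $I$ with $|I|\le\ell_\nu$.

Fix $I$ and an integer $p$, and consider those $I_\nu$ that meet $I$ and satisfy $|I|\le\ell_\nu$ and $2^p\le\ell_\nu<2^{p+1}$. Their left endpoints lie in a range of length less than $2^{p+2}$ and are at least $2^{p-1}$ apart. So there are at most eight of them. Summing over $p$, their reciprocal lengths total at most $32/|I|$. Since the selected intervals are disjoint, the claim follows.

By the minimality of $\ell_\nu$, there is an index $j_\nu$ with
$$M_{j_\nu}(J_\nu)<\frac1{\ell_\nu-1},\qquad J_\nu:=[k_\nu,k_\nu+\ell_\nu-1).\tag{7}$$
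Let $W_\nu=[k_{\nu+1},k_{\nu+1}+\lfloor\ell_\nu/4\rfloor)$. This window lies in $J_\nu$ and in $[k_{\nu+1},k_{\nu+2})\subseteq J_{\nu+1}$. Thus the windows are disjoint and, from step $k_0$ on, the $\nu$-th period of engagement lies in $J_\nu$.

For small $\eta'$, the first two assertions follow from the claim and (7). By (7) and the Cauchy–Schwarz inequality, each engaged set contributes at most $1$ to the third sum. ∎

### 5.2 The Cones and a Single Step

Take an orthonormal basis of $R^{m(m+5)/2}$ consisting of vectors $e_i,g_i,h_i$ for $1\le i\le m$ and $u_{ij}=u_{ji}$ for $i\ne j$. Let
$$V_i=\operatorname{span}\big(\{e_i,g_i\}\cup\{u_{ij}\mid j\ne i\}\big),\qquad U_i=V_i\oplus Rh_i.$$
The coordinate $e_i$ will hold the violation, and $u_{ij}$ will carry it from set $i$ to set $j$. Oscillation along $g_i$ will supply the required depth.

For a parameter $0<\kappa\le1/4$ define
$$q_i(x)=\frac\kappa{\sqrt{m+2}}\big(\|P_{V_i}x\|_1+\langle h_i,x\rangle\big),$$
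where $P$ denotes orthogonal projection. Each $Q_i$ is a polyhedral cone, $-\sum_ih_i$ is a Slater point, and $q_i(x)\le\kappa\|P_{U_i}x\|$. Moreover,
$$b\in V_i,\ \|b\|\le w\quad\Longrightarrow\quad\langle b+wh_i,x\rangle\le0\ \text{ for all }x\in Q_i.\tag{8}$$

We use Euclidean projections. At a visit to set $i$, with current iterate $x$, write
$$a=a_i^k=w(s+h_i)\ \ (s\in V_i),\qquad\xi=P_{U_i}x,\qquad\Lambda=|\langle a,x\rangle|/\|a\|.$$

**Lemma 10** *Suppose that $\alpha_i^k=0$, $w\ge2$, $\|s\|\le1/10$ and $\|\xi\|\le1$. Let $\xi'\in U_i$, $\Delta=\xi-\xi'$ and $\rho=\|\Delta\|>0$ satisfy*
$$\xi'\perp a,\qquad\xi'\perp\Delta,\qquad\rho\ge10\Lambda,\qquad\rho\ge4\kappa\delta_k\|\xi\|.$$
*Then $q_i(x)>0$, and some cut of depth $\delta_k$ produces $x^{k+1}=x-\Delta$, $a_i^{k+1}=a+\Delta$ and $\alpha_i^{k+1}=0$.*

**Proof.** Take $t=a/\|a\|+\Delta/(2\rho)$ and $\theta=0$. We have
$$\langle t,h_i\rangle-\|P_{V_i}t\|\ge\frac{0.9}{\sqrt{1.01}}-\frac1{\sqrt2}>0,$$
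so the half-space contains $Q_i$, by (8). Next,
$$\langle t,x\rangle=\frac{\langle a,x\rangle}{\|a\|}+\frac\rho2\ge0.4\rho\ge\frac\rho4\|t\|.$$
Hence $x\notin Q_i$ and the cut has depth $\delta_k$.

The point $x-\Delta$ is orthogonal to both $a$ and $t$, and
$$(x+a)-(x-\Delta)=\big(1-2\rho/\|a\|\big)a+2\rho t.$$
The coefficients are nonnegative because $\rho\le\|\xi\|\le1$. These are the optimality conditions of Step 2.2. ∎

If $\xi=0$ and $\alpha_i^k=0$, then $x\in Q_i$ and the visit changes nothing.

### 5.3 The Divergent Run

**Theorem 11** *If the control is almost cyclic and $\Gamma<\infty$, then for a suitable $\kappa$ there are a point $x^0$ with $P_Qx^0=0$ and a run with $\|x^k\|\ge1/2$ for all $k$.*

**Proof.** The proof has six steps. Steps 1–3 define the run, and Steps 4–6 verify by induction that it can be continued forever. The letter $C$ and the constants in $O(\cdot)$ depend only on $T$.

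**Step 1: Parameters and initialization.** We choose in succession a small $\zeta>0$, depending only on $T$; a small $\eta>0$; a schedule from Lemma 9; and a small $\kappa\le\zeta/40$. Put
$$B=1+4\sqrt{m+1}/\zeta^2,\qquad x^0=e_{j_0}+B\sum_ih_i.$$
By (8), $P_Qx^0=0$.

At the first visit to set $i$ use the cut $\{\langle h_i,\cdot\rangle\le0\}$. Its distance from the iterate is $B\ge\kappa(B+1)$, so it is deep enough. It removes $Bh_i$ from the iterate and sets $a_i=Bh_i$.

These steps precede all windows, and no other set involves the coordinate $h_i$. We may therefore treat them as already made and assign them length zero. Thus we start from $x=e_{j_0}$, $a_i=Bh_i$, $\alpha_i=0$.

**Step 2: Two kinds of moves.** At a visit with $\xi\ne0$ we make either a *release*, meaning $\xi'=0$, or a turn.

For $y\in V_i$ let $\hat y=y-\langle s,y\rangle h_i$. This is the unique vector in $U_i\cap a^\perp$ with $V_i$-component $y$. Given a unit vector $v\in V_i$ orthogonal to $g_i$, a *turn to $v$* is defined by
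$$\varepsilon=20\Big(\kappa\delta_k+\frac\Lambda{\|\xi\|}\Big),\qquad y=v\pm\varepsilon g_i,\qquad\xi'=r\hat y,\qquad r=\frac{\langle\xi,\hat y\rangle}{\|\hat y\|^2}.$$
The sign is chosen so that $\langle y,g_i\rangle\langle\xi,g_i\rangle\le0$. Call the turn *regular* if
$$\|s\|\le\zeta^2,\qquad\Lambda\le\zeta\|\xi\|/40,\qquad\big\|\xi/\|\xi\|-v\big\|\le1/4.$$
For a regular turn,
$$\varepsilon\le\zeta,\qquad\|\hat y-v\|\le2\zeta,\qquad\|\xi\|/2\le r\le\|\xi\|.\tag{9}$$
The $g_i$-coordinate of $\Delta$ shows that $\rho\ge r\varepsilon\ge10(\kappa\delta_k\|\xi\|+\Lambda)>0$. Hence Lemma 10 realizes every regular turn, provided that $w\ge2$ and $\|\xi\|\le1$.

Both moves satisfy $x^{k+1}\perp\Delta$. Therefore
$$\|x^k\|^2=1-\sum_{l<k}\rho_l^2.\tag{10}$$

**Step 3: The sequence of moves.** When only one set $i$ is engaged, it turns to $e_i$ at each visit. We call it the *leader*, with angle $0$.

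Consider a window $W$ in which engagement passes from $i$ to $j\ne i$. Choose $u=\pm u_{ij}$ so that $\langle a_i,u\rangle\ge0$ at its start. Let $N=\lfloor|W|/(2T)\rfloor-1$. For small $\eta$ we have $\pi/(2N)\le\zeta$ and $1/N\le C/|W|$. Divide the first $(2N+2)T$ steps of $W$ into blocks of length $T$.

- In block $b$, $1\le b\le N$, the leader is $i$, with angle $b\pi/(2N)$.
- In block $N+b$, $1\le b\le N$, the leader is $j$, with angle $(N+1-b)\pi/(2N)$.
- In block $2N+1$, set $j$ keeps the angle $\pi/(2N)$ until the first visit to $i$. That visit is a release. Afterwards $j$ is the leader with angle $0$.

A leader $l$ with angle $\vartheta$ turns to $\cos\vartheta\,e_l+\sin\vartheta\,u$. Before the release, the other set, called the *follower*, turns to $u$ whenever its $\xi$ is nonzero. We call this process a *transfer* and write $\beta=\langle x,u\rangle$.

During a transfer, $x\in\operatorname{span}\{e_l,u,g_i,h_i,g_j,h_j\}$, where $l$ is the leader. Indeed, the $e_i$-coordinate becomes zero in block $N$, before the leader changes. After the release, $x\in\operatorname{span}\{e_j,g_j,h_j\}$. Every set other than the leader and the follower thus has $\xi=0$, and its visits change nothing.

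**Step 4: The next move is admissible.** Our induction hypothesis before step $k$ is that all earlier moves have been realized, all earlier turns were regular, and
$$\sum_{l<k}\rho_l^2\le\zeta^2,\qquad\|s\|\le\zeta^2\ \text{ and }\ w\ge B-1\ \text{ for every set}.\tag{11}$$
During a transfer, from the first turn of the leader until the release, we also assume that
$$\tfrac14\sin\vartheta\le\beta\le2\sin\vartheta,\tag{12}$$
where $\vartheta$ is the angle of the latest turn made by a leader.

Let $k'$ be the previous visit to the current set, and let $\xi_-$ be the component in $U_{i(k)}$ left by that visit. It is orthogonal to the current $a$. Hence $\xi_-=r_-\hat y_-$, where $r_-$, $v_-$, $\varepsilon_-$ and $y_-$ belong to the previous turn and the hat uses the current $s$. If $\xi_-=0$ we take $r_-=0$. For the initial state $e_{j_0}$ we take $r_-=1$, $v_-=e_{j_0}$ and $\varepsilon_-=0$.

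Since that visit, only the shared coordinate can have changed. Thus
$$\xi=\xi_-+\omega u,\qquad|\omega|\le\sum_{k'<l<k}\rho_l,\qquad\Lambda\le\zeta^2|\omega|,\tag{13}$$
with $\omega=0$ outside the windows.

*A leader.* The vector $x-\xi$ consists of the follower's $g$- and $h$-coordinates, and has norm at most $2\zeta$ by (9). So $\|\xi\|\ge1-C\zeta$ by (10) and (11). Also $|\omega|\le T\zeta$ and $\|v-v_-\|\le\zeta$. It follows that $\|\xi-v\|\le C\zeta$. The turn is regular, and $1/2\le r\le1$. It leaves $\beta=r\sin\vartheta$.

*A follower.* Here $r_-$ is the value of $\beta$ just after the previous visit. Since then the angle in (12) has moved by at most two multiples of $\pi/(2N)$, so its sine has decreased by a factor of at most $3$. Hence $r_-\le24\beta$, and
$$\|\xi-\beta u\|\le48\zeta\beta,\qquad|\omega|\le25\beta,\qquad\Lambda\le25\zeta^2\beta.\tag{14}$$
The turn is therefore regular, and it multiplies $\beta$ by $1+O(\zeta)$. There are at most $2T$ follower turns between consecutive leader turns. For small $\zeta$ the product of their factors stays in $[1/2,2]$, which preserves (12).

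*A release.* The bounds (14) hold here too, and $\rho=\|\xi\|$. So Lemma 10 applies. By (12), $\rho\le C/|W|$.

**Step 5: The lengths of the steps.** For a turn, $\rho_k$ is the distance from $\xi$ to the line $R\hat y$. By (13),
$$\rho_k\le2r_-\big(\|v-v_-\|+\varepsilon+\varepsilon_-\big)+|\omega|\operatorname{dist}(u,R\hat y).\tag{15}$$
Put $\tau_k=1/|W_\nu|$ for $k\in W_\nu$, and $\tau_k=0$ outside the windows. Then $r_-\|v-v_-\|\le C\tau_k$. For both leader and follower, $r_-\le24\|\xi\|$. Together with (9), this gives
$$r_-(\varepsilon+\varepsilon_-)\le C\big(\kappa\tilde\delta_k+\kappa\tilde\delta_{k'}+\Lambda+\Lambda_-\big),$$
where $\Lambda_-$ is the value of $\Lambda$ at step $k'$. Both $\Lambda$ and $\Lambda_-$ are bounded by (13).

Consider the last term of (15). If $v=u$, then $\operatorname{dist}(u,R\hat y)\le2\zeta$. If $v\ne u$, each step contributing to $\omega$ is either the release, of length at most $C\tau_k$, or a turn to $u$. Any turn to $u$ satisfies
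$$|\langle\Delta,u\rangle|=|\langle\Delta,u-\hat y\rangle|\le2\zeta\|\Delta\|.\tag{16}$$
Consequently, with $\rho_l=0$ for $l<0$,
$$\rho_k\le C\big(\tau_k+\kappa\tilde\delta_k+\kappa\tilde\delta_{k'}\big)+C\zeta\sum_{l=k-2T}^{k-1}\rho_l.\tag{17}$$
This also holds for releases and for visits that change nothing.

Take $\zeta$ so small that $2TC\zeta\le1/2$ in (17). Taking $\ell^2$-norms over the steps up to $k$ and absorbing the last term, we get
$$\Big(\sum_{l\le k}\rho_l^2\Big)^{1/2}\le2C\Big(\sqrt\eta+2\kappa\Big(\sum_l\tilde\delta_l^2\Big)^{1/2}\Big).$$
This is at most $\zeta$ if first $\eta$ and then $\kappa$ are small enough. So the first part of (11) persists.

Summing (17) over a window instead, and using the last assertion of Lemma 9, gives
$$\sum_{l\in W,\ l\le k}\rho_l\le C.\tag{18}$$

**Step 6: The stored normals stay near the vectors $h_i$.** We have $\sum_ia_i=x^0-x$ and $\|x\|\le1$. Therefore
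$$|\langle a_i,e_i\rangle|\le2,\qquad|\langle a_i,g_i\rangle|\le1,\qquad\langle a_i,h_i\rangle\ge B-1.$$
The $u_{ij}$-coordinates of $a_i$ and $a_j$ change only in transfers between these two sets. At other times they are opposite numbers. We show that they then have absolute value at most $2$, as they do initially.

At the start of a transfer from $i$ to $j$, the choice of $u$ gives $A:=\langle a_i,u\rangle\in[0,2]$. Throughout the transfer,
$$\langle a_i,u\rangle+\langle a_j,u\rangle=-\beta.$$
In the first $N$ blocks, set $j$ only turns to $u$. By (16) and (18), $\langle a_j,u\rangle$ changes by $O(\zeta)$ in total. Thus $\langle a_i,u\rangle=A-\beta+O(\zeta)$.

Let $\beta_N$ be the value of $\beta$ at the end of block $N$. By (12), $1/4\le\beta_N\le1$. From then on set $i$ only turns to $u$ and makes one release, so
$$\langle a_i,u\rangle=A-\beta_N+O(\zeta)\in[-2,2].$$
This proves the bound between transfers. It also shows that both coordinates have absolute value at most $4$ during a transfer.

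Hence $\|s\|\le4\sqrt{m+1}/(B-1)=\zeta^2$ for every set, and the induction is complete. By (10) and (11), $\|x^k\|^2\ge1-\zeta^2$ for all $k$. ∎

## 6 Particular Cases

### 6.1 Monotone Depths and Relaxed Subgradient Cuts

The subgradient rule of [5, Theorem 14] uses the half-spaces
$$S_k=\{x\mid\beta_kq_{i(k)}(x^k)+\langle v^k,x-x^k\rangle\le0\},\qquad v^k\in\partial q_{i(k)}(x^k),\tag{19}$$
with relaxation parameters $\beta_k$ bounded away from zero. We can now say exactly how fast nonincreasing parameters may tend to zero.

**Corollary 12** *Let the control be almost cyclic. Consider either the class of problems in Theorem 7 or the class in Theorem 8.*

*(a) Nonincreasing depths guarantee convergence to $x^*$ throughout the class if and only if $\sum\delta_k^2=\infty$.*

*(b) For the rule (19), nonincreasing parameters $\beta_k\in(0,1)$ do so if and only if $\sum\beta_k^2=\infty$.*

**Proof.** (a) Since $\Gamma\le\sum\delta_k^2$, necessity follows from Theorem 11. Conversely, if the series diverges, Cauchy condensation gives $\sum\min\{\delta_k^2,1/(k+1)\}=\infty$. Theorems 7 and 8 then apply with consecutive intervals of length $T$.

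(b) The proofs of Theorems 7 and 8 bound the iterates independently of the depths. So $\|v^k\|\le K$ for some $K\ge1$, and (19) has depth $\beta_k/K$. This proves sufficiency.

For necessity take $q_1(x)=|x_1|+1-x_2$ on $R^2$, the Euclidean distance and $x^0=0$. Then $x^*=(0,1)$. Let the other $q_i$ be identically $-1$ and ignore their visits. Use the subgradients $v^k=(\pm1,-1)$.

The iterates lie in the cone generated by $(\pm1,1)$. If $x^k\ne0$, its angle with $-v^k$ lies in $[\pi/4,\pi/2]$. So there is a unit vector $d\perp x^k$ with $\langle-v^k,d\rangle\ge1$, and this is also true if $x^k=0$. The point $x^k+\beta_kq_1(x^k)d$ belongs to $L_1^k\cap S_k$. Since $z^k=0$,
$$\|x^{k+1}\|^2\le\|x^k\|^2+\beta_k^2q_1(x^k)^2.$$
Put $G_k=1-\|x^k\|^2$. From $x^*\in L_1^k$ we get $q_1(x^k)^2\le2\|x^k-x^*\|^2\le2G_k$. Hence $G_{k+1}\ge(1-2\beta_k^2)G_k$.

Because $\beta_k<1$, the point $x^*$ is interior to every cut and every stored half-space, so each $G_k$ is positive. If $\sum\beta_k^2<\infty$, it follows that $\inf G_k>0$. ∎

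For instance, $\beta_k=(k+2)^{-p}$ with $p>0$ guarantees convergence exactly when $p\le1/2$.

### 6.2 Intermittent Deep Cuts

**Example 13** Let $m\ge2$, use the cyclic control, and measure time in sweeps of $m$ steps. Cover time by intervals $Z_1,Z_2,\dots$, where $Z_\nu$ has $4\nu^3$ sweeps and its last $o_\nu$ sweeps are the first ones of $Z_{\nu+1}$. Here $1\le o_\nu\le\nu^2$. During $Z_\nu$ give depth $0$ to the set whose index is congruent to $\nu$ modulo $m$. Give depth $1$ to all other visits. Every set then has depth $1$ at a fraction $1-1/m$ of its visits, asymptotically.

An interval of positive weight lies in no single $Z_\nu$, so it contains a whole overlap. Its weight is at most $1/(mo_\nu)$ for that overlap. Conversely, the overlaps extended by one sweep on each side are disjoint and have weights $1/(m(o_\nu+2))$.

By Theorem 6, convergence is guaranteed if and only if $\sum1/o_\nu=\infty$. It is guaranteed for $o_\nu=\nu$ and not for $o_\nu=\nu^2$. The same holds if the zero depths are replaced by $2^{-k}$.

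### 6.3 Block Descent with an Angle Condition

Let $F$ be a function of $m$ finite-dimensional blocks of variables. Assume that it is bounded below, has a Lipschitz gradient, and is uniformly strongly convex in each block. At step $k$, if $\nabla_{i(k)}F\ne0$, choose a direction $d\ne0$ in block $i(k)$ with
$$\langle-\nabla_{i(k)}F,d\rangle\ge\kappa\delta_k\|\nabla_{i(k)}F\|\,\|d\|,$$
and minimize $F$ along it. Otherwise do not move.

**Theorem 14** *For an almost cyclic control, $\liminf\|\nabla F\|=0$ along the iterates for all such $F$, all $\kappa>0$ and all choices of directions if and only if $\Gamma=\infty$.*

**Proof.** Exact line search gives $\sum\rho_k^2<\infty$ and $\delta_k\|\nabla_{i(k)}F\|\le K\rho_k$ for some $K$. If $\Gamma=\infty$, then $E/c(I)\to0$ along a sequence of disjoint intervals. Lemma 3 with $p_i=\|\nabla_iF\|$ proves sufficiency.

If $\Gamma<\infty$, take $F(b_1,\dots,b_m)=\frac12\|x\|^2$, where $x=e_{j_0}-\sum b_i$ and $b_i\in V_i$, and start from zero. Make the moves of Theorem 11 with the coordinates $h_i$ deleted, so that $s=0$ and $\Lambda=0$. The estimates in Steps 4 and 5 remain valid.

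Each move adds $\Delta$ to $b_i$. It is an exact line search because $\Delta\perp\xi'$. The cosine of its angle with $-\nabla_iF=\xi$ is $\rho/\|\xi\|\ge\kappa\delta_k$. Yet $\|\nabla F\|\ge\|x\|\ge1/2$ at every step. ∎

For $m=1$ this is Zoutendijk's condition $\sum\delta_k^2=\infty$.

**Remark 15** Two questions remain open. Without Slater's condition, we have an exact criterion only for nonincreasing depths; for general depths Theorem 8 gives a sufficient condition. We also do not claim that the rate in Theorem 7 is attained for every sequence of depths.

## References

[1] H. H. Bauschke and J. M. Borwein, Legendre functions and the method of random Bregman projections, *Journal of Convex Analysis* **4** (1997) 27–67.

[2] H. H. Bauschke and A. S. Lewis, Dykstra's algorithm with Bregman projections: a convergence proof, *Optimization* **48** (2000) 409–427.

[3] P. A. Borodin and E. Kopecká, Convergence of remote projections onto convex sets, arXiv:2312.17574.

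[4] J. P. Boyle and R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, *Lecture Notes in Statistics* **37** (1986) 28–47.

[5] L. M. Bregman, Y. Censor, S. Reich and Y. Zepkowitz-Malachi, Finding the projection of a point onto the intersection of convex sets via projections onto half-spaces, *Journal of Approximation Theory* **124** (2003) 194–218.

[6] L. M. Bregman, Y. Censor and S. Reich, Dykstra's algorithm as the nonlinear extension of Bregman's optimization method, *Journal of Convex Analysis* **6** (1999) 319–333.

[7] Y. Censor and S. Reich, The Dykstra algorithm with Bregman projections, *Communications in Applied Analysis* **2** (1998) 407–419.

[8] R. L. Dykstra, An algorithm for restricted least squares regression, *Journal of the American Statistical Association* **78** (1983) 837–842.

[9] Y. Haugazeau, *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes*, Thesis, Université de Paris, 1968.

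[10] A. N. Iusem and B. F. Svaiter, A row-action method for convex programming, *Mathematical Programming* **64** (1994) 149–171.

[11] E. D. Livshitz and V. N. Temlyakov, On convergence of weak greedy algorithms, *Proceedings of the Steklov Institute of Mathematics* **232** (2001) 229–239.

[12] M. Novikov, A closed-form convergence criterion for the weak greedy algorithm, arXiv:2606.14467.

[13] C. H. J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] V. N. Temlyakov, Weak greedy algorithms, *Advances in Computational Mathematics* **12** (2000) 213–227.

[16] V. N. Temlyakov, A criterion for convergence of weak greedy algorithms, *Advances in Computational Mathematics* **17** (2002) 269–280.

[17] P. Tseng and D. P. Bertsekas, Relaxation methods for problems with strictly convex separable costs and linear constraints, *Mathematical Programming* **38** (1987) 303–321.

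[18] G. Zoutendijk, Nonlinear programming, computational methods, in: *Integer and Nonlinear Programming*, J. Abadie (editor), North-Holland, 1970, 37–86.
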